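\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mB}{\mathcal{B}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[The 100 Swiss Francs Problem]{The 100 Swiss Francs Problem: All Local Maxima in Rank Two, and Light Diagonals in Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The 100 Swiss Francs problem asks for the maximum likelihood estimate of rank two for one $4\times4$ table. We treat every $n\times n$ table with count $s$ on the diagonal and count $t$ elsewhere. In rank two we find all positive critical points and all local maxima. For $s<t$ we find all global maxima in every rank, which proves and extends the last conjecture of Zhu, Jiang and Gao.
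\end{abstract}
\maketitle

\section{The problem and its statistical background}

Let $\mM_r$ be the set of nonnegative $n\times n$ matrices $P=(p_{ij})$ with entry sum $1$ and rank at most $r$. The problem is to maximize
\begin{equation}\label{lik}
L(P)=\prod_{i=1}^n p_{ii}^{\,s}\times\prod_{i\ne j}p_{ij}^{\,t}
\end{equation}
on $\mM_r$. Sturmfels \cite{S} put a prize of 100 Swiss francs on the case $n=4$, $r=2$, $(s,t)=(4,2)$. Zhu, Jiang and Gao \cite{ZJG} settled that case by proving that the maximum is attained at
$$\frac1{40}\begin{pmatrix}3&3&2&2\\3&3&2&2\\2&2&3&3\\2&2&3&3\end{pmatrix}.$$

The function (\ref{lik}) is the likelihood of a contingency table with $s$ observations in each diagonal cell and $t$ in each other cell. The original table records an alignment of two DNA sequences \cite{PS}. The latent class model with $r$ classes consists of the mixtures of $r$ product distributions. It equals $\mM_r$ for $r\le2$ and is contained in $\mM_r$ in general. Such models are fitted by local methods like the EM algorithm, so one wants to know the local maxima as well as the global ones.

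Fienberg, Hersh, Rinaldo and Zhou \cite{FHRZ} obtained partial results on the original problem. The paper \cite{ZJG} solves the likelihood equations for $n=4$ and reports that $n=5$ was out of computational reach. It ends with three conjectures on the global maximum in rank two: Conjectures 11 and 12 for $s>t$, and Conjecture 13 for $s\le t$. Hauenstein, Rodriguez and Sturmfels \cite{HRS} proved Conjecture 11, which concerns $n=4$, by certified numerical computation. They also found numerically that the original table has $25$ positive critical points. They discovered a duality between critical points of ranks $r$ and $n-r+1$, which Draisma and Rodriguez \cite{DR} proved. We know of no published list of the critical points for $n\ge5$, and of no published solution for $s<t$ in general size.

Throughout, $n\ge2$, the numbers $s\ne t$ are positive reals, and $c=s/t-1$. A \emph{critical point of rank $r$} is a matrix with positive entries that is critical for $L$ on the manifold of matrices with rank exactly $r$ and entry sum $1$.

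Let $S,T\subset[n]=\{1,\dots,n\}$ be disjoint and nonempty, of sizes $k,k'$. Define
$$P_{S,T}=\frac1{n^2}\begin{pmatrix}\omega(1+c/k)&\omega&1\\ \omega&\omega(1+c/k')&1\\1&1&1\end{pmatrix},\qquad \omega=\frac{k+k'}{k+k'+c}.$$
Each entry here stands for a constant block, and the blocks are indexed by $S$, $T$ and the possibly empty remainder of $[n]$.

\begin{thm}\label{two}\
\begin{enumerate}
\item The critical points of rank two are exactly the $(3^n-2^{n+1}+1)/2$ matrices $P_{S,T}$.
\item If $s>t$, the local maxima of $L$ on $\mM_2$ are exactly the $2^{n-1}-1$ matrices $P_{S,T}$ with $S\cup T=[n]$. The global ones are those with $|k-k'|\le1$.
\item If $s<t$, the local maxima of $L$ on $\mM_2$ are exactly the $\binom n2$ matrices $P_{S,T}$ with $k=k'=1$. All of them are global.
\end{enumerate}
\end{thm}

The last sentence of part (2) contains the theorem of \cite{ZJG} and Conjectures 11 and 12. Here it is a by-product of the classification. Part (3) proves Conjecture 13, whose case $s=t$ is trivial.

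For a light diagonal, that is for $s<t$, we can remove the restriction on the rank. Given a partition $\mB$ of $[n]$, let $P_\mB$ have entry $1/n^2$ when $i$ and $j$ lie in different blocks. Inside a block of size $m$, let its diagonal and off-diagonal entries be
$$\frac1{n^2}\cdot\frac{ms}{s+(m-1)t}\qquad\text{and}\qquad\frac1{n^2}\cdot\frac{mt}{s+(m-1)t}.$$
Call $\mB$ \emph{balanced} if its block sizes differ by at most one.

\begin{thm}\label{all}
Let $0<s<t$ and $1\le r\le n$. The global maxima of $L$ on $\mM_r$ are exactly the matrices $P_\mB$, where $\mB$ is a balanced partition of $[n]$ into $n-r+1$ blocks.
\end{thm}

Section \ref{gen} collects properties of critical points in any rank. Theorem \ref{two} is proved in Section \ref{ranktwo}, and Theorem \ref{all} in Sections \ref{small} and \ref{large}. Section \ref{comments} comments on rank $n-1$ and on latent class models with more than two classes.

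\section{Proof of the theorems}

\subsection{General properties}\label{gen}

From now on all matrices of $\mM_r$, including $P_{S,T}$ and $P_\mB$, are multiplied by $n^2$. Let $\one$ be the all-ones vector, $J=\one\one^\top$ and $U=(u_{ij})=J+cI$. We write $\circ$ and $/$ for entrywise product and quotient, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. Put
$$\ell(P)=\sum_{i,j}u_{ij}\ln p_{ij},\qquad \tilde\ell(P)=\ell(P)-\frac{n+c}n\sum_{i,j}p_{ij}.$$
Maximizing $L$ amounts to maximizing $\ell$. If $P$ has entry sum $n^2$, then $\tilde\ell(xP)=\ell(P)+n(n+c)(\ln x-x)$. So we may equally use $\tilde\ell$ and drop the constraint on the sum. This changes neither the critical points nor the local maxima.

A matrix $P$ with a zero entry is not a local maximum, since $(I+xJ)P(I+xJ)$ is positive and has the same rank for $x>0$. Hence every local maximum on $\mM_r$ is a critical point of some rank at most $r$. Global maxima exist by compactness.

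For a positive matrix $P$, set
$$Q=U/P,\qquad A=(a_{ij})=J-P,\qquad B=(b_{ij})=J-Q.$$
The gradient of $\tilde\ell$ is $G=Q-\frac{n+c}nJ$. The next lemma restates the likelihood equations of \cite{ZJG,HRS}. Up to scale, $Q$ is the dual matrix of \cite{HRS,DR}.

\begin{lem}\label{crit}
A positive matrix $P$ is a critical point if and only if
\begin{equation}\label{eqs}
A\one=A^\top\one=0,\qquad AB^\top=A^\top B=0.
\end{equation}
In that case $G\one=G^\top\one=0$ and $\rank P=1+\rank A$.
\end{lem}

\begin{proof}
The tangent space at $P$ consists of the matrices $ZP+PZ'$. So $P$ is critical if and only if $GP^\top=P^\top G=0$. The diagonals of these equations say that $P\one=P^\top\one=n\one$. Then $G\one=GP^\top\one/n=0$, and likewise $G^\top\one=0$. Since $G=-B-\frac cnJ$, we get (\ref{eqs}), and the rank formula follows from $AJ=JA=0$.

Conversely, (\ref{eqs}) gives $QA^\top=0$. Hence $\sum_jq_{ij}=\sum_jq_{ij}p_{ij}=n+c$, so $G\one=0$ and $GP^\top=GJ-GA^\top=0$. The other equation follows by transposition.
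\end{proof}

When $s<t$ we write $\gamma=-c\in(0,1)$.

\begin{lem}\label{sym}
Let $s<t$ and let $P$ be a critical point of any rank. Then $A$ and $B$ are symmetric and positive semidefinite, with diagonal entries in $[0,\gamma]$.
\end{lem}

\begin{proof}
From $P\circ Q=U$ we get
$$M:=A+B=\gamma I+A\circ B.$$
For $i\ne j$ we have $b_{ij}=-a_{ij}/p_{ij}$, so $a_{ij}b_{ij}\le0$. By (\ref{eqs}) the rows and columns of $A\circ B$ sum to zero, so $a_{ii}b_{ii}\ge0$. Also $(1-a_{ii})(1-b_{ii})=1-\gamma$ with both factors positive. Together these force $a_{ii},b_{ii}\in[0,\gamma]$. It follows that $I-(A\circ B)/\gamma$ is doubly stochastic. Therefore $M-2\gamma I$ has operator norm at most $\gamma$.

The column spaces of $A$ and $B$ are orthogonal. In an orthonormal basis adapted to the column space of $A$,
$$A=\begin{pmatrix}M_{11}&M_{12}\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\M_{21}&M_{22}\end{pmatrix}.$$
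The norm bound makes $M_{11}$ invertible, so we can write $M_{12}=M_{11}Z$. Then $AB^\top=0$ gives $M_{21}^\top=-ZM_{22}^\top$, and
$$\tr(AB)=-\langle M_{11}Z,\,ZM_{22}^\top\rangle.$$
Both $M_{11}Z$ and $ZM_{22}^\top$ lie within distance $\gamma\|Z\|$ of $2\gamma Z$. So their sum has norm at least $2\gamma\|Z\|$, and their difference has norm at most $2\gamma\|Z\|$. Thus $\tr(AB)\le0$. Back in the standard basis, $\langle A,B\rangle=0$ yields
$$2\tr(AB)=-\sum_{i,j}(a_{ij}-a_{ji})(b_{ij}-b_{ji})=\sum_{i,j}\frac{(a_{ij}-a_{ji})^2}{p_{ij}p_{ji}}.$$
Hence $A$ and $B$ are symmetric. Consequently $M_{12}$ and $M_{21}$ vanish, and $M_{11}$ and $M_{22}$ are positive definite by the norm bound.
\end{proof}

\subsection{Solution in rank two}\label{ranktwo}

By Lemma \ref{crit}, the critical points of rank two are the positive matrices $P=J+\xi\eta^\top$, where $\xi,\eta$ are nonzero vectors with sum zero and $Q\eta=Q^\top\xi=0$. The equation $Q\eta=0$ reads
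\begin{equation}\label{row}
\sum_{j=1}^n\frac{\eta_j}{1+\xi_i\eta_j}+\frac{c\,\eta_i}{1+\xi_i\eta_i}=0,\qquad 1\le i\le n.
\end{equation}
Let $f=\one_S/k-\one_T/k'$, where $\one_S$ is the indicator vector of $S$. The next lemma is proved in \cite{ZJG} for the global maxima of the original problem, using estimates special to that table.

\begin{lem}\label{values}
There are disjoint nonempty sets $S,T$ such that $\xi$ and $\eta$ are both multiples of $f$.
\end{lem}

\begin{proof}
Suppose first that $c>0$. We use rational Pick functions, that is, real rational functions mapping the open upper half-plane into itself. Such a function has the form
\begin{equation}\label{pick}
\alpha_0+\alpha_1z+\sum_j\frac{\rho_j}{z_j-z},\qquad \alpha_0,z_j\in\mathbb R,\quad\alpha_1\ge0,\quad\rho_j>0;
\end{equation}
see \cite{D}. In particular it is strictly increasing on every real interval free of poles. Define
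$$F(z)=\sum_j\frac{\eta_j}{1+z\eta_j},\qquad \varphi(z)=\frac{-F(z)}{c+zF(z)}=\frac{-1}{z+c/F(z)}.$$
Since $F$ maps the upper half-plane into the lower one, $\varphi$ is a Pick function. We have $\varphi(0)=\varphi(\infty)=0$, and (\ref{row}) gives
$$c+\xi_iF(\xi_i)=c/p_{ii}>0,\qquad\varphi(\xi_i)=\eta_i.$$

Let $I_\xi=[\min\xi_i,\max\xi_i]$, and define $I_\eta$ in the same way. On $I_\xi$ all the numbers $1+z\eta_j$ are positive, so $F$ is decreasing there, with $F(0)=0$. Hence $zF(z)$ increases up to $z=0$ and decreases afterwards. As $c+zF(z)$ is positive at both ends of $I_\xi$, it is positive throughout. So $\varphi$ has no pole on $I_\xi$ and maps $I_\xi$ into $I_\eta$.

Exchanging $\xi$ and $\eta$ gives a Pick function $\psi$ without poles on $I_\eta$, with $\psi(0)=0$ and $\psi(\eta_i)=\xi_i$. The Pick function $g(z)=\psi(\varphi(z))$ has no pole on $I_\xi$, and it fixes $0$ and every $\xi_i$. Since $g(\infty)=0$, the sum in its expansion (\ref{pick}) is not empty. Thus $g'''>0$ on $I_\xi$, and by Rolle's theorem $g$ has at most three fixed points there. So $\xi$ takes exactly one positive value, on a set $S$, and one negative value, on a set $T$. The vector with entries $\eta_i=\varphi(\xi_i)$ is also constant on $S$ and on $T$ and vanishes elsewhere. Both vectors have sum zero, so both are multiples of $f$.

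Now suppose that $c<0$. By Lemma \ref{sym} we may take $\eta=-\xi$, and $|\xi_j|<1$ for all $j$. Multiply (\ref{row}) by $1-\xi_i^2$ and use
$$\frac{(1-z^2)\xi_j}{1-z\xi_j}=\xi_j+z-z\,\frac{1-\xi_j^2}{1-z\xi_j}.$$
We find that every nonzero $\xi_i$ is a root of
$$\sum_j\frac{1-\xi_j^2}{1-z\xi_j}=n-\gamma.$$
This function is taken from Dragnev and Musin \cite[Theorem 3.3]{DM}, who used it for point configurations on spheres. It is strictly convex on $(-1,1)$, so there are at most two roots, and we conclude as before.
\end{proof}

For $P=J+\kappa ff^\top$, the equation $(Qf)_i=0$ holds automatically if $i\notin S\cup T$. For $i\in S$ it says
$$\Big(1+\frac ck\Big)\Big(1-\frac\kappa{kk'}\Big)=1+\frac\kappa{k^2},\qquad\text{that is,}\qquad\kappa=\frac{ckk'}{k+k'+c}.$$
The indices in $T$ give the same value, and the resulting matrix is $P_{S,T}$. It is positive, and it determines the unordered pair $\{S,T\}$. Counting these pairs proves Theorem \ref{two}(1).

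To test a critical point we use the following expansion. If $P_x=P+xZ+x^2Z'$ is a curve of matrices of rank two, the coefficient of $x$ in $\tilde\ell(P_x)$ is zero, and that of $x^2$ is
\begin{equation}\label{second}
\langle G,Z'\rangle-\frac12\sum_{i,j}\frac{u_{ij}z_{ij}^2}{p_{ij}^2}.
\end{equation}

\begin{lem}\label{saddle}
None of the following is a local maximum on $\mM_2$:
\begin{enumerate}
\item the matrix $J$, which is the only critical point of rank one;
\item $P_{S,T}$, when $c>0$ and $S\cup T\ne[n]$;
\item $P_{S,T}$, when $c<0$ and $\max(k,k')\ge2$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) For $v=e_1-e_2$, the derivative of $\ell(J+xc\,vv^\top)$ at $x=0$ is $2c^2>0$.

(2) Write $P=J+\xi\xi^\top$ with $\xi=\sqrt\kappa f$, so that $\|\xi\|^2=c\omega$ and $0<\omega<1$. Choose $h\notin S\cup T$ and replace $\xi$ by $\xi+xv$, where $v=e_h-\sigma\one$. Then $Z=\xi v^\top+v\xi^\top$ and $Z'=vv^\top$. Since $G\one=0$, we have $\langle G,Z'\rangle=g_{hh}=c(n-1)/n$.

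On each of the four blocks formed by $S$ and $T$, the entry $z_{ij}=-\sigma(\xi_i+\xi_j)$ is constant, and the average of $u_{ij}/p_{ij}^2$ is at most $\omega^{-2}$. Therefore
\begin{align*}
\frac12\sum_{i,j}\frac{u_{ij}z_{ij}^2}{p_{ij}^2}
&\le c\omega\Big[(1-\sigma)^2+\sigma^2(n-1-k-k')+\sigma^2\frac{k+k'}{\omega^2}\Big]\\
&\le c\omega\Big[(1-\sigma)^2+\sigma^2\frac{n-1}{\omega^2}\Big].
\end{align*}
For $\sigma=\omega^2/(\omega^2+n-1)$ the last expression equals $c\omega(n-1)/(\omega^2+n-1)$. This is less than $c(n-1)/n$, because $\omega^2+n-1-n\omega=(1-\omega)(n-1-\omega)>0$. So (\ref{second}) is positive.

(3) Write $P=J-\xi\xi^\top$ with $\xi=\sqrt{-\kappa}\,f$, and say $1,2\in S$. Replace $\xi$ by $\xi+x(e_1-e_2)$. With $\sigma=\gamma/k$, the coefficient (\ref{second}) equals
$$\frac{2\gamma}\omega\Big[\frac1{1-\sigma}-\frac{k'}{k+k'}\cdot\frac{1-2\sigma}{(1-\sigma)^2}-\frac k{k+k'}\Big].$$
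It is positive, since $\frac{1-2\sigma}{(1-\sigma)^2}<1<\frac1{1-\sigma}$.
\end{proof}

\begin{lem}\label{locmax}
If $c>0$ and $S\cup T=[n]$, then $P_{S,T}$ is a strict local maximum on $\mM_2$.
\end{lem}

\begin{proof}
Divide all matrices by $\omega=n/(n+c)$. The objective becomes $\ell(P)-\sum p_{ij}$, up to a constant. The point becomes $EWE^\top$, where
$$E=(\one_S,\one_T),\qquad W=\begin{pmatrix}1+c/k&1\\1&1+c/k'\end{pmatrix}.$$
The gradient there is block diagonal. Its block on $S$ is $\frac cw(I-J/k)$ with $w=1+c/k$, and its block on $T$ is similar. Every nearby matrix of rank two has the form
$$(E+XW^{-1})(W+V)(E+YW^{-1})^\top,\qquad E^\top X=E^\top Y=0,$$
with $V,X,Y$ small. The part of degree one is $EVE^\top+XE^\top+EY^\top$. Among the terms of degree two, only $XW^{-1}Y^\top$ pairs nontrivially with the gradient.

The rows of $X$ and of $Y$ sum to zero over $S$ and over $T$. Hence the quadratic part of the objective is a negative definite form in $V$ plus one term for each index $i$. If $i\in S$ and the $i$th rows of $X,Y$ are $(x,x')$, $(y,y')$, that term is
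$$\frac cw(x,x')W^{-1}(y,y')^\top-\frac{k(x^2+y^2)+c(x+y)^2}{2w^2}-\frac{k'}2(x'^2+y'^2).$$
We have $0\prec cW^{-1}\preceq\operatorname{diag}(k,k')$. By polarization the first summand is at most $[k(x+y)^2+k'(x'+y')^2]/(4w)$. Since $kw=k+c$, the whole term is at most
$$-\frac{c(x+y)^2+k(x-y)^2}{4w^2}-\frac{k'}2\Big(1-\frac1w\Big)(x'^2+y'^2),$$
which is negative definite. The same argument applies to $i\in T$.
\end{proof}

We can now finish the proof of Theorem \ref{two}. For $c>0$, Lemmas \ref{saddle} and \ref{locmax} identify the local maxima. Their values are
$$\ell(P_{S,T})=n(n+c)\ln\frac n{n+c}+\phi(k)+\phi(n-k),\qquad \phi(k)=k(k+c)\ln\Big(1+\frac ck\Big).$$
With $w=1+c/k>1$ we have $\phi''(k)=2\ln w-w+1/w<0$. So the largest value occurs exactly when $|k-k'|\le1$. For $c<0$, Lemma \ref{saddle} leaves only the matrices with $k=k'=1$. They all have the same likelihood, so all are global maxima. \qed

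\subsection{Solution for a light diagonal: small rank}\label{small}

In this section and the next, $s<t$ and $N=n-r+1$. If $\mB$ has $N$ blocks, then $J-P_\mB$ is block diagonal, and a block of size $m$ is a multiple of $I-J/m$. So $P_\mB$ has entry sum $n^2$ and rank $r$.

Assume here that $n\le2N$. A balanced partition then consists of $r-1$ pairs and some singletons. Put
$$\tau=\frac{t-s}{t+s}\in(0,1),\qquad\text{so that}\qquad\gamma=\frac{2\tau}{1+\tau},\quad1-\gamma=\frac{1-\tau}{1+\tau}.$$
On a pair, $P_\mB$ has diagonal entries $1-\tau$ and off-diagonal entries $1+\tau$. Hence $\ell(P_\mB)=(r-1)\lambda$, where
$$\lambda=2(1-\gamma)\ln(1-\tau)+2\ln(1+\tau).$$

Let $P$ be a global maximum on $\mM_r$. Write $x_i=a_{ii}\in[0,\gamma]$, and $y_{ij}=-a_{ij}$ for $i\ne j$. By (\ref{eqs}), $\sum_{j\ne i}y_{ij}=x_i$.

\begin{lem}\label{range}
For $i\ne j$ we have $-\frac12\le y_{ij}\le\tau$.
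\end{lem}

\begin{proof}
Let $y=y_{ij}$, so that $b_{ij}=y/(1+y)$. Lemma \ref{sym} gives $|b_{ij}|\le1$, hence $y\ge-\frac12$. It also gives
$$1-|a_{ij}|\ge1-\sqrt{a_{ii}a_{jj}}\ge\sqrt{(1-a_{ii})(1-a_{jj})},$$
and the same for $B$. Multiplying, we get $(1-|a_{ij}|)(1-|b_{ij}|)\ge1-\gamma$. For $y>0$ this says $\frac{1-y}{1+y}\ge\frac{1-\tau}{1+\tau}$.
\end{proof}

We bound $\ell(P)$ by a certificate in the style of the linear programming bounds for energy on spheres \cite{CK}. It combines three relations:
\begin{align}
r-1-\frac1\tau\sum_ix_i+\frac1{4\tau^2}\Big(\sum_ix_i^2+\sum_{i\ne j}y_{ij}^2\Big)&\ge0,\label{r1}\\
\sum_ix_i^3-\sum_{i\ne j}y_{ij}^3&\ge0,\label{r2}\\
\sum_{i\ne j}\frac{y_{ij}^2}{1+y_{ij}}-\sum_i\frac{x_i(\gamma-x_i)}{1-x_i}&=0.\label{r3}
\end{align}
The left side of (\ref{r1}) equals $r-1-\rank A+\sum(1-\sigma/2\tau)^2$, summed over the nonzero eigenvalues $\sigma$ of $A$. Inequality (\ref{r2}) holds because $A\circ A\circ A$ is positive semidefinite, by the Schur product theorem. Equation (\ref{r3}) is $\langle A,B\rangle=0$.

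Let $\alpha=\lambda/(4\tau^2)$. Add the three left sides to $\ell(P)$, with nonnegative multipliers $\lambda,\varepsilon,\beta$. Using $\sum x_i=\sum y_{ij}$, we obtain
\begin{equation}\label{cert}
\ell(P)\le(r-1)\lambda+\sum_iD(x_i)+\sum_{i\ne j}O(y_{ij}),
\end{equation}
where
\begin{align*}
D(x)&=(1-\gamma)\ln(1-x)+x-4\alpha\tau x+\alpha x^2+\varepsilon x^3-\beta\,\frac{x(\gamma-x)}{1-x},\\
O(y)&=\ln(1+y)-y+\alpha y^2-\varepsilon y^3+\beta\,\frac{y^2}{1+y}.
\end{align*}
Choose $\varepsilon,\beta$ as in Lemma \ref{mult} below. Then $\ell(P)\le(r-1)\lambda$, and equality must hold because $P$ is a global maximum. This forces $\rank A=r-1$ and $x_i,y_{ij}\in\{0,\tau\}$. Since $\sum_{j\ne i}y_{ij}=x_i$, the pairs $\{i,j\}$ with $y_{ij}=\tau$ are disjoint. There are $\rank A=r-1$ of them, so $P=P_\mB$ with $\mB$ balanced. This proves Theorem \ref{all} for $n\le2N$.

\begin{lem}\label{mult}
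We have $\lambda>0$, and there are $\varepsilon,\beta\ge0$ such that $D\le0$ on $[0,\gamma]$ and $O\le0$ on $[-\frac12,\tau]$, with equality in each case only at $0$ and $\tau$.
\end{lem}

\begin{proof}
Let
$$\vartheta(y)=\frac{y-\ln(1+y)}{y^2}=\int_0^1\frac{u\,du}{1+uy}.$$
Expanding the logarithms gives $\alpha=\frac{1+\delta}{2(1+\tau)}$ and $(1+\tau)\vartheta(\tau)=\frac12+\zeta$, where
$$\delta=\sum_{j\ge1}\frac{\tau^{2j}}{(j+1)(2j+1)},\qquad\zeta=\sum_{j\ge1}\frac{(-1)^{j-1}\tau^j}{(j+1)(j+2)}.$$
In particular $\lambda>0$. Define
$$\beta=\frac{(1-\tau)(3\zeta-\delta/2)}{3-2\tau},\qquad \varepsilon'=\frac{(1-\tau/2)\delta-\tau\zeta}{3-2\tau},\qquad\varepsilon=\frac{\varepsilon'}{\tau(1+\tau)}.$$
These numbers satisfy
\begin{equation}\label{lin}
\beta-\varepsilon'=\zeta-\frac\delta2,\qquad3\varepsilon'+\frac{\beta\tau}{1-\tau}=\delta,
\end{equation}
which are the conditions $O(\tau)=0$ and $D'(\tau)=0$. Moreover $D(\tau)+O(\tau)=\lambda/2-2\alpha\tau^2=0$, so $D(\tau)=0$.

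We first bound the multipliers. The series show that
$$\frac{\tau^2}6\le\delta\le(2\ln2-1)\tau^2\le\frac{2\tau^2}5,\qquad\frac\tau{12}\le\zeta\le\frac\tau6-\frac{\tau^2}{12}+\frac{\tau^3}{20}.$$
Hence $0\le3\zeta-\delta/2\le\frac\tau6(3-2\tau)+\frac3{20}\tau^3\le\frac\tau3(3-2\tau)$. Also
$$(1-\tau/2)\delta-\tau\zeta=\sum_{j\ge2}\frac{(j-1)\tau^{2j}}{2j(j+1)(2j+1)}\ge0,$$
and $\varepsilon'\le\delta/3$ by (\ref{lin}). Therefore
\begin{equation}\label{bounds}
0\le\beta\le\frac{\tau(1-\tau)}3\le\frac1{12},\qquad0\le\varepsilon\le\frac{2\tau}{15(1+\tau)}\le\frac1{15}.
\end{equation}

Next consider $O(y)/y^2=\alpha-\vartheta(y)-\varepsilon y+\beta/(1+y)$. Its derivative, multiplied by $(1+y)^2$, is
$$\int_0^1u^2\Big(\frac{1+y}{1+uy}\Big)^2du-\varepsilon(1+y)^2-\beta.$$
For $0\le y\le\tau$ the integral is at least $\frac13$, while $\varepsilon(1+y)^2<\tau/3$ and $\beta<(1-\tau)/3$. For $-\frac12\le y\le0$ we have $\frac{1+y}{1+uy}\ge\frac1{2-u}\ge u$, so the integral is at least $\frac15>\varepsilon+\beta$. Thus $O(y)/y^2$ is strictly increasing on $[-\frac12,\tau]$. It vanishes at $\tau$, which proves the claim about $O$.

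Finally consider $D$. Up to a quadratic polynomial it equals
$$\varepsilon x^3+\frac{(1-\gamma)\beta}{1-x}-(1-\gamma)\int_0^1\frac{x\,du}{1-ux}.$$
Taking the divided difference at $0,\tau,\tau,x$ gives $D(x)=-x(x-\tau)^2K(x)$, where
$$K(x)=(1-\gamma)\int_0^1\frac{u^2\,du}{(1-u\tau)^2(1-ux)}-\frac{(1-\gamma)\beta}{(1-\tau)^2(1-x)}-\varepsilon.$$
Since $(1-x)/(1-ux)$ is concave in $x<1$, so is $(1-x)K(x)$. It therefore suffices to show that $K(0)$ and $K(\gamma)$ are positive. First, $\tau^2K(0)=-D'(0)=\gamma(\delta+\beta)>0$. Second, the substitution $u=(1-v)/(1-\tau v)$ and (\ref{bounds}) give
\begin{align*}
(1-\tau)K(\gamma)&=\int_0^1\frac{(1-v)^2}{1-\tau^2v^2}\,dv-\frac\beta{1-\tau}-(1-\tau)\varepsilon\\
&\ge\frac13-\frac\tau3-\frac{1-\tau}{15}>0.\qedhere
\end{align*}
\end{proof}

\subsection{Solution for a light diagonal: large rank}\label{large}

Assume now that $m=\lfloor n/N\rfloor\ge2$, and let $P$ be a global maximum on $\mM_r$. By Lemma \ref{crit}, the kernel of $A$ contains $\one$ and has dimension at least $N$. So there is an orthogonal projection $\Pi=(\pi_{ij})$ of rank $N$ with $\Pi\one=\one$ and $A\Pi=0$. Then
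$$\sum_{i,j}p_{ij}(1-\gamma\pi_{ij})=n^2-\gamma n=\sum_{i,j}u_{ij}.$$
Apply $\ln x\le x-1$ to the positive numbers $p_{ij}(1-\gamma\pi_{ij})/u_{ij}$. This gives
\begin{equation}\label{dual}
\ell(P)\le\sum_{i,j}u_{ij}\ln u_{ij}-\sum_{i,j}u_{ij}\ln(1-\gamma\pi_{ij}),
\end{equation}
with equality if and only if $P=U/(J-\gamma\Pi)$. If $\Pi_\mB$ is the projection that averages over the blocks of $\mB$, then $U/(J-\gamma\Pi_\mB)=P_\mB$. So it remains to show that the right side of (\ref{dual}) is largest exactly at the balanced $\Pi_\mB$.

Write $d_i=\pi_{ii}\in[1/n,1]$ and
$$H(x)=\sum_{j\ge2}\frac{\gamma^{j+1}x^j}{j(j+1)}.$$
We have
\begin{align*}
-\ln(1-\gamma x)&=\gamma x+\gamma^2x^2/2+x^2H'(x),\\
-\gamma\ln(1-\gamma x)&=\gamma^2x+H(x)+xH'(x).
\end{align*}
Since $\sum_i\pi_{ij}^2=d_j$ and $\sum_jd_j=N$, the right side of (\ref{dual}) equals $\sum u_{ij}\ln u_{ij}+\gamma n-\gamma^2N/2-\Psi(\Pi)$, where
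$$\Psi(\Pi)=\sum_jH(d_j)+\sum_{i,j}\pi_{ij}^2\big(H'(d_j)-H'(\pi_{ij})\big).$$
The function $h(\nu)=\nu H(1/\nu)$ is strictly convex for $\nu\ge1$. Let $\bar h$ be the affine function that agrees with it at $m$ and $m+1$. A block of size $\nu$ contributes $h(\nu)$ to $\Psi(\Pi_\mB)$, so a balanced partition gives the value $N\bar h(n/N)$.

Put $z_{ij}=|\pi_{ij}|/\sqrt{d_id_j}\in[0,1]$ and $\nu_i=\sum_jz_{ij}^2$. Then
$$\sum_jd_jz_{ij}^2=1,\qquad\sum_id_i\nu_i=n.$$
The series $H'$ has nonnegative coefficients, so the inequality of arithmetic and geometric means gives $2H'(\pi_{ij})\le H'(z_{ij}d_i)+H'(z_{ij}d_j)$. Set
$$C(d,z)=H(d)+d\big(H'(d)-H'(zd)\big).$$
Using the symmetry of $z_{ij}$, and then Lemma \ref{round} below for each $i$, we get
$$\Psi(\Pi)\ge\sum_id_i\sum_jz_{ij}^2\,C(d_j,z_{ij})\ge\sum_id_i\,\bar h(\nu_i)=N\bar h(n/N).$$

Suppose equality holds. By the same lemma each $z_{ij}$ is $0$ or $1$. The relation $z_{ij}=1$ means that columns $i$ and $j$ of $\Pi$ are parallel, so it defines a partition $\mB$. The block of $i$ has size $\nu_i\in\{m,m+1\}$, and $|\pi_{ij}|=1/\nu_i$ on it. As $\Pi\one=\one$, these entries are positive and $\Pi=\Pi_\mB$. Thus Theorem \ref{all} is proved once we have the following lemma.

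\begin{lem}\label{round}
Let $m\ge2$. Suppose that $d_j\in(0,1]$ and $z_j\in[0,1]$ satisfy $\sum_jd_jz_j^2=1$, and let $\nu=\sum_jz_j^2$. Then
$$\sum_jz_j^2\,C(d_j,z_j)\ge\bar h(\nu).$$
Equality requires that $\nu\in\{m,m+1\}$, and that $z_j=1$ and $d_j=1/\nu$ whenever $z_j\ne0$.
\end{lem}

\begin{proof}
Let $p=1/\nu\le1$ and $R(d,z)=C(d,z)-H(p)-H'(p)(d-p)$. Each monomial of $H$ is convex on $[0,1]$, so it makes a nonnegative contribution to $R$. Moreover $R$ vanishes only at $(d,z)=(p,1)$. We have
$$\sum_jz_j^2\,C(d_j,z_j)=h(\nu)+\sum_jz_j^2R(d_j,z_j).$$
Outside the interval $(m,m+1)$ we have $h\ge\bar h$, with equality only at its ends, and the lemma follows.

So let $\nu=m+\theta$ with $0<\theta<1$. We must prove strict inequality. The contributions of the monomials $x^2$ and $x^3$ to $R$, minimized over $d\ge0$, are
\begin{align*}
\frac{\gamma^3}6\big[(d-p)^2+2(1-z)d^2\big]&\ge\frac{\gamma^3p^2}6\cdot\frac{2(1-z^2)}{3+z-2z^2},\\
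\frac{\gamma^4}{12}\big[(4-3z^2)d^3-3p^2d+2p^3\big]&\ge\frac{\gamma^4p^3}6\Big(1-\frac1{\sqrt{4-3z^2}}\Big).
\end{align*}
Write $\chi=z^2$. Since $z\le\chi+\frac14$ and $4-3\chi\ge(2-\chi)^2$, we get
$$R(d,z)\ge(1-\chi)\mu(\chi),\qquad\mu(\chi)=\frac{\gamma^3p^2}6\Big(\frac8{13-4\chi}+\frac{\gamma p}{2-\chi}\Big).$$
On $[0,1]$ the function $\mu$ increases and $(1-\chi)\mu(\chi)$ decreases.

The next step is the rounding argument behind Gomory's mixed integer cut \cite{G}. With $\chi_j=z_j^2$, let
$$\Sigma_0=\sum_{\chi_j\le\theta}\chi_j,\qquad\Sigma_1=\sum_{\chi_j>\theta}(1-\chi_j).$$
Then $\Sigma_0-\Sigma_1\equiv\theta\pmod1$, so $\Sigma_0\ge\theta$ or $\Sigma_1\ge1-\theta$. Consequently
$$\sum_j\chi_jR(d_j,z_j)\ge\mu(\theta)\big((1-\theta)\Sigma_0+\theta\Sigma_1\big)\ge\theta(1-\theta)\mu(\theta).$$

On the other hand, $\bar h(\nu)/\nu$ is the affine function of $p$ that interpolates $H$ at $\frac1{m+1}$ and $\frac1m$. With square brackets denoting a divided difference, it follows that
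$$\bar h(\nu)-h(\nu)=\frac{\theta(1-\theta)\,p\,\gamma^3\,\Gamma}{m(m+1)},\qquad \Gamma=\gamma^{-3}H\Big[\frac1{m+1},p,\frac1m\Big].$$
Explicitly, $\Gamma=\sum_{j\ge0}\gamma^j\sigma_j/((j+2)(j+3))$, where $\sigma_j$ is the sum of the $\binom{j+2}2$ monomials of degree $j$ in $\frac1{m+1},p,\frac1m$. It remains to verify that
\begin{equation}\label{last}
p\Big(\frac8{13-4\theta}+\frac{\gamma p}{2-\theta}\Big)>\frac{6\,\Gamma}{m(m+1)}.
\end{equation}

If $m\ge3$, then
$$\Gamma\le\sum_{j\ge0}\frac{j+1}{2(j+3)}\,3^{-j}\le\frac16+\frac1{12}+\frac12\sum_{j\ge2}3^{-j}=\frac13.$$
So (\ref{last}) follows from $(13-4\theta)(m+\theta)\le13m+1<4m(m+1)$.

If $m=2$, the right side of (\ref{last}) is $\Gamma$. It is convex in $\gamma$ and the left side is affine, so we need only check $\gamma=0$ and $\gamma=1$. At $\gamma=0$ the left side exceeds $\frac8{39}$, and $\Gamma=\frac16$. At $\gamma=1$ we have $H(x)=1-\frac x2+\frac{1-x}x\ln(1-x)$. The values of $\Gamma$ at $p=\frac13$ and $p=\frac12$ are then
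$$18-18\ln\tfrac83=0.345\ldots\qquad\text{and}\qquad132\ln2-72\ln3-12=0.395\ldots$$
As $\Gamma$ is convex in $p$, we get $\Gamma\le\frac14+\frac p3$ on $[\frac13,\frac12]$. Now divide (\ref{last}) by $p=1/(2+\theta)$ and use $p/(2-\theta)\ge\frac14$. It suffices to have
$$\frac8{13-4\theta}>\frac{7+3\theta}{12}.$$
This is equivalent to $12\theta^2-11\theta+5>0$, which holds for all real $\theta$.
\end{proof}

\section{Some comments on other ranks and on latent class models}\label{comments}

The duality of \cite{HRS,DR} carries Theorem \ref{two}(1) over to rank $n-1$. Our table is not generic, so we check this directly.

\begin{cor}
The critical points of rank $n-1$ are exactly the matrices $\frac n{n+c}\,U/P_{S,T}$.
\end{cor}

\begin{proof}
The map $P\mapsto P^*=\frac n{n+c}U/P$ is an involution on positive matrices. The gradient at $P^*$ is a multiple of $A$. If $P$ is critical, then $AQ^\top=Q^\top A=0$, so $P^*$ is critical and $\rank P^*\le n+1-\rank P$. If $\rank P=n-1$, then $P^*\ne J$, because $U$ is invertible. Hence $P^*$ is some $P_{S,T}$.

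Conversely, $U/P_{S,T}$ annihilates $f$. It acts as a nonzero scalar on the vectors of sum zero supported in $S$, and likewise in $T$. It agrees with $U$ on the $U$-invariant space of vectors that are constant on $S\cup T$. These spaces and $f$ decompose $\mathbb R^n$ orthogonally, so the rank is $n-1$.
\end{proof}

Theorem \ref{all} concerns ordinary rank, as the original problem does. It also gives the maximum likelihood estimates for $r$ latent classes whenever the balanced $P_\mB$ has nonnegative rank $r$. This is always so for $r\le2$. For fixed $n$ it is so in every rank once $s/t$ is close enough to $1$. Indeed, the rows of $P_\mB$ lie in the fixed $(r-1)$-dimensional affine space $\one+\ker\Pi_\mB$, and they tend to $\one$ as $s/t\to1$. So they eventually lie in a fixed simplex of that space with $r$ positive vertices.

Some restriction of this kind is needed. For $n=4$ and $r=3$, letting $s/t\to0$ gives
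$$\begin{pmatrix}0&2&1&1\\2&0&1&1\\1&1&0&2\\1&1&2&0\end{pmatrix}.$$
The nonnegative vectors in the affine span of the rows form a square, and the rows are the midpoints of its sides. No triangle inside the square contains all four midpoints, so the nonnegative rank is $4$. The same holds for small $s/t$, since the latent class model is closed. Our arguments do not determine the estimate for three latent classes in that range.

\begin{thebibliography}{99}

\bibitem{CK} H. Cohn and A. Kumar, Universally optimal distribution of points on spheres, \emph{J. Amer. Math. Soc.} 20 (2007), 99--148.

\bibitem{D} W. F. Donoghue, \emph{Monotone Matrix Functions and Analytic Continuation}, Springer, 1974.

\bibitem{DM} P. D. Dragnev and O. R. Musin, Log-optimal $(d+2)$-configurations in $d$-dimensions, arXiv:1909.09909.

\bibitem{DR} J. Draisma and J. Rodriguez, Maximum likelihood duality for determinantal varieties, arXiv:1211.3196.

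\bibitem{FHRZ} S. E. Fienberg, P. Hersh, A. Rinaldo and Y. Zhou, Maximum likelihood estimation in latent class models for contingency table data, arXiv:0709.3535.

\bibitem{G} R. E. Gomory, An algorithm for the mixed integer problem, Report RM-2597, RAND Corporation, 1960.

\bibitem{HRS} J. Hauenstein, J. I. Rodriguez and B. Sturmfels, Maximum likelihood for matrices with rank constraints, \emph{J. Algebr. Stat.} 5 (2014), 18--38.

\bibitem{PS} L. Pachter and B. Sturmfels (eds.), \emph{Algebraic Statistics for Computational Biology}, Cambridge University Press, 2005.

\bibitem{S} B. Sturmfels, Open problems in algebraic statistics, in \emph{Emerging Applications of Algebraic Geometry}, Springer, 2009.

\bibitem{ZJG} M. Zhu, G. Jiang and S. Gao, Solving the 100 Swiss Francs problem, arXiv:0809.4627.

\end{thebibliography}

\end{document}
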